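\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\lead}{\mathrm{lead}}
\newcommand{\ANN}{\textsf{ANN}}
\newcommand{\LSH}{\textsf{LSH}}
\newcommand{\SETH}{\textsf{SETH}}

\begin{document}

\title{Near Neighbor in $\ell_\infty$: Hard for Every Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known lower bounds for approximate near neighbor search under the
Strong Exponential Time Hypothesis (\SETH) stop at approximation factor
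$3$, in every norm. This is known as the triangle inequality barrier.

We cross this barrier. Assuming \SETH, for every integer $c\ge3$, no
algorithm finds a $c$-approximate closest pair among $n$ points of
$\ell_\infty^d$ in time $n^{1+1/c^3}d^{O(1)}$, even when $d=n^{o(1)}$.
Similarly, a near neighbor data structure for $\ell_\infty$ with any
constant approximation factor must pay a polynomial overhead, in its
preprocessing time or in its query time. This holds also for fair near
neighbor search, even on queries of local density one.

The proof identifies the assignments of a formula with the edges of a
graph of large girth over a ring of polynomials. We show how to embed the
subgraph of satisfying assignments into $\ell_\infty$, preserving all
short distances exactly, in much less time than it takes to enumerate the
assignments.
\end{abstract}

\section{Introduction}

In the \emph{$c$-approximate near neighbor} problem ($c$-\ANN), one
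preprocesses a set $P$ of $n$ points and a radius $r$. Given a query that
has a point of $P$ within distance $r$, one has to report a point of $P$
within distance $cr$. In high dimensions, the known solutions for a
constant $c$ all have a polynomial overhead. For example, locality
sensitive hashing (\LSH) \cite{im98} spends about $n^{1+\rho}$ time on
preprocessing and $n^\rho$ time on a query. The exponent $\rho$ decreases
with $c$, but it is always positive. For $\ell_\infty^d$, the data
structure of Indyk \cite{ind01} uses space $n^{1+\rho}d^{O(1)}$, and its
approximation factor is $O(\rho^{-1}\log\log d)$.

Data structures built on top of \ANN{} inherit this overhead. Har-Peled
and Mahabadi \cite{hm19}, and independently Aum\"uller, Pagh and Silvestri
\cite{aps20}, introduced \emph{fair} near neighbor search, where the answer
has to be a uniformly random neighbor of the query. The query time in
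\cite{hm19} is essentially that of \LSH, multiplied by the \emph{local
density}, which is the ratio between the numbers of points within distance
$cr$ and within distance $r$ of the query. Fair data structures are used,
in turn, to answer adversarial queries \cite{ahko26}.

It is natural to ask whether the overhead itself is needed. Could a large
enough constant, say $c=100$, allow preprocessing in $n^{1+o(1)}$ time and
queries in $n^{o(1)}$ time?

\paragraph{Why hardness stopped at three.}
The earlier evidence against this possibility is of three kinds.
\begin{enumerate}[label=(\Roman*)]
\item There are strong unconditional lower bounds for restricted data
structures, such as hashing schemes, decision trees, and data structures
that make very few probes \cite{acp08,ptw10,kp12,alrw17}. They do not rule
out polylogarithmic query time in general.

\item There are lower bounds for all algorithms, assuming \SETH, when the
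approximation factor is small. In $\ell_\infty$, near neighbor search is
hard for $c<3$ \cite{ind01,wil05}, and closest pair is hard for $c<2$
\cite{dkl19}. Rubinstein \cite{rub18} proved hardness for $c=1+\varepsilon$
under the Euclidean, Hamming and edit distances.

\item For distance queries in sparse graphs, short cycle removal gives
conditional lower bounds for every constant factor
\cite{abkz22,abf23,jx23}. There the graph is a part of the input. In
general, embedding a graph into a normed space with constant distortion
requires polynomial dimension \cite{mat96}.
\end{enumerate}
The reductions in (II) split the variables of a formula into two halves,
and map the partial assignments to points. A pair is near if it satisfies
the formula, and is far otherwise. If $(a,b')$, $(a',b')$ and $(a',b)$ are
satisfying, then $a$ and $b$ are within distance $3r$, whether or not
$(a,b)$ is satisfying. Such a reduction cannot produce a gap larger than
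$3$ in any metric. Rubinstein \cite{rub18} raised the problem of proving a
superlinear lower bound in spite of this \emph{triangle inequality
barrier}; see also the survey \cite{rv19}.

\subsection{Results}

We prove such a bound in $\ell_\infty$, for every constant factor. We are
not aware of an earlier \SETH-based lower bound for closest pair or near
neighbor search with a factor larger than $3$, in any norm. In the
following, $c\ge3$ is an integer, and \SETH{} is assumed.
\begin{enumerate}[label=(\Roman*)]
\item \textbf{Closest pair.} Given $n$ points of $\ell_\infty^d$, one cannot
decide in time $n^{1+1/c^3}d^{O(1)}$ whether some pair is at distance $1$,
or all pairs are at distance $c+1$. This holds already for
$d=2^{O(\sqrt{\log n}\log\log n)}$. With a smaller positive constant in
place of $1/c^3$, it holds for $d\le2^{(\log n)^\varepsilon}$, for any fixed
$\varepsilon>0$. See Theorem~\ref{thm:cp}.

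\item \textbf{Near neighbor, fair or not.} No data structure for $c$-\ANN{}
in $\ell_\infty^d$ has both preprocessing time $n^{1+1/c^3}d^{O(1)}$ and
query time $n^{1/c^3}d^{O(1)}$. This holds even for queries of local density
one, so it applies to fair data structures whatever their dependence on the
density is. See Theorem~\ref{thm:ann}.
\end{enumerate}
The closest pair bound extends to $\ell_p$ with $p\ge(\log n)^\varepsilon$,
and both bounds extend to the Hausdorff and discrete Fr\'echet distances on
the line, see Section~\ref{sec:other}.

\medskip\noindent\textbf{Limitations.}
The results do not cover the Euclidean norm, which is the case highlighted
in \cite{rub18}, or $\ell_p$ for any fixed finite $p$. Also, they do not rule
out fast queries after preprocessing that takes an arbitrary polynomial
time. We leave both questions open.

\subsection{Reduction: Embedding a graph without knowing its edges}

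Splitting the variables into two halves identifies the assignments with
the edges of a complete bipartite graph. The barrier is caused by the
$4$-cycles of this graph. We use instead a bipartite graph $G$ of girth
larger than $2c$, with $n$ vertices on each side and $n^{1+\gamma}$ edges.
Let $G_\Phi$ be the subgraph formed by the assignments that satisfy a
formula $\Phi$. The goal is to compute an embedding of $G_\Phi$ in
$n^{1+o(1)}$ time, so one cannot afford to look at the edges of $G$.

We handle each clause separately. Suppose that $G$ has a homomorphism to a
small graph, also of large girth, and that the image of an edge determines
whether the edge satisfies the clause. We call such a homomorphism a
\emph{view}. One can delete the violating edges of the small graph, and
embed what is left by brute force. Because of the girth, a deleted edge
has no short detour. The difficulty is that a single graph $G$, of
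polynomial degree, needs to have a view for every possible clause.

To get such a graph, we take polynomial equations that define a graph of
large girth over every finite field, and solve them over the ring
$\F[z_1,z_2]$. A vertex is then a tuple of bivariate polynomials, and the
variables of $\Phi$ are stored in their values. A clause depends on the
values at a few points. Keeping only these values does not work, as a
product of fields has zero divisors, and the graph over it has $4$-cycles.
Instead, we restrict the polynomials to a \emph{curve} through these
points. The ring of polynomials on the curve is an integral domain, so the
girth is preserved. Moreover, a polynomial of degree $D$ has about $D^2$
coefficients, while its restriction has only $O(D)$, so the view is small.

It remains to handle pairs of vertices that are close in every view by
accident. We show that this does not happen: short paths in the views can
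be glued into a short path in $G$.

\medskip\noindent\textbf{Sources of the ideas.}
The equations are due to Lazebnik and Ustimenko \cite{lu95}. Encoding
information in a subgraph of a graph of large girth is a standard way to
prove lower bounds for approximating distances \cite{mat96,svy09}, and
avoiding short cycles is also the idea behind \cite{abkz22}. Passing a
curve through the points one wants to read, and testing polynomials on
axis-parallel lines, are techniques from probabilistically checkable proofs
\cite{bfl91,almss98}. Each view is embedded by the classical Fr\'echet
embedding.

\subsection{Paper organization}

Section~\ref{sec:prelim} contains the definitions, and the facts we need
about graphs of large girth. The embedding, which is unconditional, is
constructed in Section~\ref{sec:embed}. The lower bounds are derived in
Section~\ref{sec:hard}.

\section{Preliminaries}
\label{sec:prelim}

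\paragraph{Near neighbors and fairness.}
For a point set $P$, let $N(q,r)$ be the set of points of $P$ within distance
$r$ of $q$, and let $n(q,r)=|N(q,r)|$.

\begin{definition}[\ANN]
A data structure for $c$-\ANN{} is built from $P$ and $r$. For every query $q$
with $N(q,r)\ne\emptyset$, it returns a point of $N(q,cr)$ with probability at
least $2/3$.
\end{definition}

The two fair variants in \cite{hm19} ask for an almost uniform point of
$N(q,r)$, or of some set $S$ with $N(q,r)\subseteq S\subseteq N(q,cr)$. A data
structure for either variant solves $c$-\ANN. The local density of $q$ is
$n(q,cr)/n(q,r)$.

\paragraph{The hypothesis.}
We use the randomized form of the hypothesis of Impagliazzo and Paturi
\cite{ip01}.

\begin{definition}[\SETH]
For every $\delta>0$ there is a $k$, such that no bounded-error randomized
algorithm decides the satisfiability of $k$-CNF formulas on $N$ variables in
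time $O(2^{(1-\delta)N})$.
\end{definition}

\paragraph{Graphs over rings.}
Fix an integer $c\ge3$, and let $s=2c-3$. For a commutative ring $R$, let
$\Gamma(R)$ be the following bipartite graph. Its two sides are disjoint
copies of $R^s$. A left vertex $(u_1,\dots,u_s)$ is adjacent to a right vertex
$(v_1,\dots,v_s)$ if, for all $i=2,\dots,s$,
\begin{equation}
\label{eq:lu}
v_i-u_i=
\begin{cases}
u_1v_1 & i=2,\\
u_1v_2 & i=3,\\
u_{i-2}\,v_1 & i\ge4,\ \ i\equiv0,1 \pmod 4,\\
u_1v_{i-2} & i\ge4,\ \ i\equiv2,3 \pmod 4.
\end{cases}
\end{equation}
Over a finite field $\F$, this is the graph $D(s,|\F|)$ of Lazebnik and
Ustimenko, with its coordinates numbered consecutively.

\begin{theorem}[\cite{lu95}]
\label{thm:lu}
For every odd $s\ge3$ and every finite field $\F$, the girth of $\Gamma(\F)$ is
at least $s+5$.
\end{theorem}

For our choice of $s$, the girth is at least $2c+2$. The \emph{lead} of a vertex
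$x$, denoted $\lead(x)$, is its first coordinate. A walk $x_0,\dots,x_\ell$ is
\emph{reduced} if $x_{j+1}\ne x_{j-1}$ for all $0<j<\ell$.

\begin{observation}
\label{obs:basic}
\begin{enumerate}[label=(\Alph*)]
\item For every vertex $x$ of $\Gamma(R)$ and every $t\in R$, exactly one
neighbor of $x$ has lead $t$. Thus, a walk is determined by its first vertex
and the leads of its other vertices. It is reduced if and only if
$\lead(x_{j+1})\ne\lead(x_{j-1})$ for all $0<j<\ell$.
\item A ring homomorphism $R\to R'$, applied to each coordinate, maps every
walk of $\Gamma(R)$ to a walk of $\Gamma(R')$ of the same length. If the image is
reduced, then so is the original walk.
\end{enumerate}
\end{observation}

Part (A) holds because \eqref{eq:lu} determines the coordinates of the neighbor
one after the other. Part (B) holds because a homomorphism preserves
\eqref{eq:lu}. All such maps keep each vertex on its own side.

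\begin{lemma}
\label{lem:unique}
Let $\F$ be a finite field, and let $R$ be either $\F$ or the polynomial ring
$\F[\tau]$. Two reduced walks in $\Gamma(R)$, of length at most $c$, that have the
same first vertex and the same last vertex, are equal. In particular, such a
walk is the unique shortest path between its endpoints.
\end{lemma}
\begin{proof}
Consider a cycle in $\Gamma(\F[\tau])$. Let $f$ be an irreducible polynomial whose
degree exceeds the degrees of all the coordinates on the cycle. Reduction
modulo $f$ keeps the vertices of the cycle distinct, and gives a cycle of the
same length over the finite field $\F[\tau]/(f)$. By Theorem~\ref{thm:lu}, the girth
of $\Gamma(R)$ is therefore at least $2c+2$, for both choices of $R$.

The two walks together use at most $2c$ edges, so their union is a forest. In a
forest, a reduced walk is the unique simple path between its endpoints. The last
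claim follows since a shortest path is reduced.
\end{proof}

\paragraph{Weights.}
Let $e_1=1$, and $e_i=\lceil i/2\rceil+1$ for $2\le i\le s$. These are the first $s$
terms of the sequence $1,2,3,3,4,4,\dots$, and the largest one is $e_s=c$. They are
chosen so that
\begin{equation}
\label{eq:weights}
\text{if the right side of equation $i$ in \eqref{eq:lu} is $u_av_b$, then }
e_a+e_b=e_i .
\end{equation}
For an integer $h\ge2$, let $\sigma=\sigma(c,h)=\sum_{i=1}^s e_i^h$. For example,
$\sigma(3,2)=14$. In general,
\begin{equation}
\label{eq:sigma}
\sigma< c^h+2\sum_{e=1}^{c-1}e^h\le c^h+\frac{2c^{h+1}}{h+1}\le c^{h+1}.
\end{equation}

\section{Reduction: Embedding the satisfying assignments}
\label{sec:embed}

\textbf{The problem.}
Fix integers $c\ge3$, $h\ge2$ and $k\ge1$. In this section the asymptotic notation
is for $N\to\infty$, and hides constants that depend on these three integers. We
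are given a $k$-CNF formula $\Phi$ on $N$ variables. We may assume that $N$ is large,
that no clause is empty or repeated, and that no variable appears twice in a
clause. In particular, there are $N^{O(1)}$ clauses. We define a graph whose edges
are the satisfying assignments of $\Phi$, and then embed it into $\ell_\infty$.

\subsection{Assignments as edges}

For an integer $D\ge1$, let
\[
g=cD+1,\qquad
b=\bigl\lceil\log_2(2g^h)\bigr\rceil,\qquad
M=(D+1)^h+\sum_{i=1}^s(e_iD+1)^h .
\]
We take the smallest $D$ for which $bM\ge N$. As functions of $D$, we have
$b=h\log_2D+O(1)$ and $M=(\sigma+1+o(1))D^h$. Increasing $D$ by one thus multiplies
$bM$ by $1+o(1)$, and therefore
\begin{equation}
\label{eq:params}
bM=(1+o(1))N,\qquad D=O(N^{1/h}),\qquad b=O(\log N).
\end{equation}
Let $\F$ be the field with $2^b$ elements. We have $|\F|\ge2g^h$, and $|\F|>k$ for
large $N$. We write each element of $\F$ as $b$ bits, and add unused variables to
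$\Phi$ until it has exactly $bM$ variables.

Let $G$ be the subgraph of $\Gamma(\F[z_1,\dots,z_h])$ induced by the vertices whose
$i$th coordinate has degree at most $e_iD$ in each variable, for all $i$. The number
of vertices on each side of $G$ is
\begin{equation}
\label{eq:n}
n=2^{\,b\sum_i(e_iD+1)^h}=2^{\left(\frac{\sigma}{\sigma+1}+o(1)\right)N}.
\end{equation}

\begin{observation}
\label{obs:closed}
Let $x$ be a vertex of $G$, and let $t$ be a polynomial of degree at most $D$ in each
variable. Then the neighbor of $x$ with lead $t$ is a vertex of $G$.
\end{observation}

This follows from \eqref{eq:lu} and \eqref{eq:weights}, by induction on the index of
the coordinate.

An edge $(u,v)$ of $G$ is therefore specified by the polynomials $u_1,\dots,u_s$ and
$v_1$, which can be chosen freely subject to their degree bounds. Fix sets
$S_i\subseteq\F$ of size $e_iD+1$. The \emph{assignment} of the edge lists the values of
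$u_i$ on the grid $S_i^h$, for $i=1,\dots,s$, followed by the values of $v_1$ on $S_1^h$.
By interpolation, this is a bijection between the edges of $G$ and
$\F^M=\{0,1\}^{bM}$. Each variable of $\Phi$ is thus one bit of the value of one of
$u_1,\dots,u_s,v_1$ at one point of $\F^h$. We call this point the \emph{location} of
the variable.

\begin{definition}
The graph $G_\Phi$ has the same vertices as $G$. Its edges are the edges of $G$ whose
assignments satisfy $\Phi$.
\end{definition}

In particular, $G_\Phi$ has an edge if and only if $\Phi$ is satisfiable.

\subsection{Views along lines and curves}

A \emph{curve} is a tuple $\psi\in\F[\tau]^h$. The restriction $f\mapsto f(\psi(\tau))$ is
a ring homomorphism from $\F[z_1,\dots,z_h]$ to $\F[\tau]$, and we denote the image of a
vertex $x$ by $x|_\psi$. Similarly, for a point $z\in\F^h$, we denote by $x(z)$ the vertex
of $\Gamma(\F)$ obtained by evaluating the coordinates of $x$ at $z$.

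For an integer $\Delta$, let $H_\Delta$ be the subgraph of $\Gamma(\F[\tau])$ induced by the
vertices whose $i$th coordinate has degree at most $e_i\Delta$, for all $i$. A
\emph{view} is a pair $(\psi,H)$ of a curve and a graph. We use two kinds of views.
\begin{enumerate}[label=(\Roman*)]
\item \textbf{Line views.} For every axis-parallel line in $\F^h$, there is a view
$(\psi,H_D)$. Here, one coordinate of $\psi$ is $\tau$, and the others are the constants
that define the line.

\item \textbf{Clause views.} There is a view for every clause $C$ and every point
$z\in\F^h$. Fix distinct elements $\tau_0,\dots,\tau_k\in\F$. Suppose that $C$ has $k'\le k$
variables, with locations $\zeta_1,\dots,\zeta_{k'}$, which need not be distinct. Let
$\psi$ be the curve of degree at most $k'$ with
\[
\psi(\tau_0)=z,\qquad \psi(\tau_j)=\zeta_j\quad\text{for } j=1,\dots,k'.
\]
An edge $(u,v)$ of $H_{hkD}$ gives a value to the $j$th variable of $C$: evaluate the
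appropriate one of $u_1,\dots,u_s,v_1$ at $\tau_j$, and take the appropriate bit. The graph
$H$ of the view is obtained from $H_{hkD}$ by deleting the edges whose values falsify $C$.
\end{enumerate}
In both cases, $x|_\psi$ is a vertex of the graph of the view, for every vertex $x$ of
$G$. For a view $V=(\psi,H)$ and vertices $x,y$ of $G$, let
\[
\dist_V(x,y)=\dist_H\bigl(x|_\psi,\,y|_\psi\bigr),
\]
where $\dist_H$ is the shortest path distance in $H$, which may be infinite.

\begin{observation}
\label{obs:view}
Every edge of $G$ restricts to an edge of every line view. It restricts to an edge of a
view of the clause $C$ if and only if its assignment satisfies $C$. Consequently,
$\dist_V(x,y)\le\dist_{G_\Phi}(x,y)$ for every view $V$.
\end{observation}

\subsection{From paths on lines to a global path}

We now show that the line views alone can certify that two vertices are close in $G$.

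\begin{lemma}
\label{lem:lift}
Let $x,y$ be vertices of $G$, and let $L\le c$. Suppose that $\dist_V(x,y)\le L$ for every
line view $V$. Then there are a walk $x=x_0,\dots,x_\ell=y$ in $G$, with $\ell\le L$, and a
point $z^*\in\F^h$, such that the walk $x_0(z^*),\dots,x_\ell(z^*)$ is reduced.
\end{lemma}
\begin{proof}
For $z\in\F^h$, let $\lambda(z)$ be the distance between $x(z)$ and $y(z)$ in $\Gamma(\F)$.
Evaluating a shortest path in the view of a line through $z$ shows that $\lambda(z)\le L$.
Let $\ell=\max_z\lambda(z)$, and call $z$ \emph{good} if $\lambda(z)=\ell$. For a good $z$, the
shortest path from $x(z)$ to $y(z)$ is unique, by Lemma~\ref{lem:unique}. Let
$t_1(z),\dots,t_\ell(z)$ be the leads of the vertices that follow $x(z)$ on this path.

\medskip\noindent\emph{Lines.}
Consider an axis-parallel line that contains a good point. We claim that
\begin{enumerate}[label=(\roman*)]
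\item fewer than $g$ points of the line are not good, and
\item on the good points of the line, each $t_j$ agrees with a univariate polynomial of
degree at most $D$.
\end{enumerate}
Let $w_0,\dots,w_m$ be a shortest path in $H_D$ between the restrictions of $x$ and $y$ to
the line, so that $m\le L$. Evaluating it at a good point gives a walk of length $m$ between
two vertices at distance $\ell$. Hence $m\ge\ell$.

The path is reduced, so the polynomials $\lead(w_{j+1})-\lead(w_{j-1})$, for $0<j<m$, are
nonzero. Each has degree at most $D$, and together they have at most $(c-1)D<g$ roots. At
any other point $z$ of the line, the evaluated walk is reduced, and then $\lambda(z)=m$ by
Lemma~\ref{lem:unique}. There is such a point, since $|\F|>g$. Hence $m\le\ell$. We conclude
that $m=\ell$, and that all these points are good, which proves (i).

At every good point $z$ of the line, the evaluated walk has length $\ell=\lambda(z)$, so it is
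the shortest path from $x(z)$ to $y(z)$. Thus $t_j(z)$ is the value of $\lead(w_j)$ at this
point, which proves (ii).

\medskip\noindent\emph{A grid of good points.}
There is a grid $T=T_1\times\dots\times T_h$ of good points, with $|T_a|=g$ for all $a$. To
construct it, start with a single good point, and enlarge the sides one at a time. Just
before side $a$ is enlarged, the grid has at most $g^{h-1}$ points, all of them good.
Consider the lines in direction $a$ through these points. By (i), fewer than $g^h$ values of
the $a$th coordinate give a point that is not good on one of these lines. Since
$|\F|\ge2g^h$, we can take $T_a$ to be $g$ of the remaining values.

\medskip\noindent\emph{Gluing.}
Pick a subgrid of $T$ whose sides have size $D+1$. Let $\widehat t_j$ be the polynomial of
degree at most $D$ in each variable that agrees with $t_j$ on this subgrid. By (ii), along
every axis-parallel line of $T$, the function $\widehat t_j-t_j$ is a polynomial of degree at
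most $D$. If it vanishes at $D+1$ points of such a line, it vanishes at all of them.
Enlarging the sides of the subgrid one at a time, we get that $\widehat t_j=t_j$ on all of $T$.

Let $x_0=x$, and let $x_j$ be the neighbor of $x_{j-1}$ with lead $\widehat t_j$, for
$j=1,\dots,\ell$. By Observation~\ref{obs:closed}, this is a walk in $G$. For $z\in T$, its
evaluation at $z$ starts at $x(z)$, and continues with the leads $t_1(z),\dots,t_\ell(z)$. By
Observation~\ref{obs:basic}, the evaluated walk is the shortest path from $x(z)$ to $y(z)$. In
particular, it is reduced, and $x_\ell(z)=y(z)$.

Thus $x_\ell$ and $y$ are on the same side of $G$, and their coordinates agree on $T$. These
coordinates have degree at most $cD<g$ in each variable, so $x_\ell=y$. Any point of $T$ can
serve as $z^*$.
\end{proof}

The clause views then force all the edges of this walk to be satisfying.

\begin{lemma}
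\label{lem:sound}
Let $x,y$ be vertices of $G$, and let $L\le c$. If $\dist_V(x,y)\le L$ for every view $V$, then
$\dist_{G_\Phi}(x,y)\le L$.
\end{lemma}
\begin{proof}
Let $x_0,\dots,x_\ell$ and $z^*$ be as in Lemma~\ref{lem:lift}. Consider a clause $C$, and let
$(\psi,H)$ be the view of $C$ and $z^*$. Evaluating the walk $x_0|_\psi,\dots,x_\ell|_\psi$ at
$\tau_0$ gives the reduced walk $x_0(z^*),\dots,x_\ell(z^*)$. By Observation~\ref{obs:basic}, the
restricted walk is reduced too.

By assumption, $H$ contains a path of length at most $L$ from $x|_\psi$ to $y|_\psi$. This path
and the restricted walk are both reduced walks in $\Gamma(\F[\tau])$, of length at most $c$,
with the same endpoints. By Lemma~\ref{lem:unique}, they are equal. So every edge
$x_{j-1}x_j$ restricts to an edge of $H$, and by Observation~\ref{obs:view} its assignment
satisfies $C$. This holds for every clause, and hence the walk lies in $G_\Phi$.
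\end{proof}

\subsection{The embedding}

\begin{theorem}
\label{thm:embed}
Fix integers $c\ge3$, $h\ge2$ and $k\ge1$, and let $\sigma=\sigma(c,h)<c^{h+1}$. For every
$k$-CNF formula $\Phi$ on $N$ variables, there is a bipartite graph $G_\Phi$, with
$n=2^{(\sigma/(\sigma+1)+o(1))N}$ vertices on each side, that has an edge if and only if $\Phi$
is satisfiable. There is also a map $\varphi$ from its vertices to $\{0,\dots,c+1\}^d$, with
$d=2^{O(N^{1/h}\log N)}$, such that
\[
\|\varphi(x)-\varphi(y)\|_\infty=\min\bigl\{c+1,\ \dist_{G_\Phi}(x,y)\bigr\}
\qquad\text{for all vertices } x,y .
\]
Given $\Phi$, all the points $\varphi(x)$ can be computed deterministically in time
$n\cdot2^{o(N)}$.
\end{theorem}
\begin{proof}
The graph was defined above, and its size is given by \eqref{eq:n}. The map has one
coordinate for every view $V=(\psi,H)$ and every vertex $w$ of $H$, namely
\[
\varphi(x)_{V,w}=\min\bigl\{c+1,\ \dist_H(x|_\psi,\,w)\bigr\}.
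\]
By the triangle inequality,
$|\varphi(x)_{V,w}-\varphi(y)_{V,w}|\le\min\{c+1,\dist_V(x,y)\}$, and equality holds for
$w=y|_\psi$. Therefore
\[
\|\varphi(x)-\varphi(y)\|_\infty=\min\Bigl\{c+1,\ \max_V\dist_V(x,y)\Bigr\}.
\]
By Observation~\ref{obs:view}, the maximum is at most $\dist_{G_\Phi}(x,y)$. By
Lemma~\ref{lem:sound}, the two are equal whenever the maximum is at most $c$. This proves the
formula for the distances.

Since $|\F|=N^{O(1)}$, there are $N^{O(1)}$ views. By \eqref{eq:params}, the graph of each view
has at most
\[
2\,|\F|^{\sum_i(e_ihkD+1)}=2^{O(bD)}=2^{O(N^{1/h}\log N)}
\]
vertices, which gives the bound on $d$. As $h\ge2$, we can construct all these graphs, and
compute all the distances in them, in $2^{o(N)}$ time. The vertices of $G$ are enumerated by
their coefficients. For each vertex, we compute its restrictions in $N^{O(1)}$ time, and then
look up its $d$ coordinates.
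\end{proof}

Note that the width $k$ affects only the size of the views. The exponent
$\sigma/(\sigma+1)$ does not depend on it, which is what a reduction from \SETH{} requires.

\section{The price of finding a near neighbor}
\label{sec:hard}

\subsection{Closest pair}

\begin{theorem}
\label{thm:cp}
Assume \SETH. Fix integers $c\ge3$ and $h\ge2$, and a constant $0\le\gamma<1/\sigma(c,h)$; for
example, $\gamma=1/c^{h+1}$. No bounded-error randomized algorithm, given $n$ points of
$\{0,\dots,c+1\}^d$, distinguishes in time $n^{1+\gamma}d^{O(1)}$ between the following two cases:
\begin{enumerate}[label=(\Alph*)]
\item some two of the points are at $\ell_\infty$ distance $1$, and
\item every two of the points are at $\ell_\infty$ distance $c+1$.
\end{enumerate}
This holds already for $d=2^{O((\log n)^{1/h}\log\log n)}$. In particular, a $c$-approximate
closest pair cannot be found within this time.
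\end{theorem}
\begin{proof}
Since $\gamma<1/\sigma$, there is a constant $\delta>0$ with
\begin{equation}
\label{eq:delta}
(1+\gamma)\,\frac{\sigma}{\sigma+1}=1-2\delta .
\end{equation}
Let $k$ be the width that \SETH{} provides for this $\delta$. Given a $k$-CNF formula $\Phi$ on $N$
variables, compute the $2n$ points of Theorem~\ref{thm:embed}. Their dimension is as stated,
since $N=\Theta(\log n)$. If $\Phi$ is satisfiable, then $G_\Phi$ has an edge, and (A) holds.
Otherwise $G_\Phi$ has no edges, and (B) holds. An algorithm as in the statement would thus
decide $\Phi$ in time
\[
n\cdot2^{o(N)}+(2n)^{1+\gamma}d^{O(1)}=2^{(1-2\delta+o(1))N},
\]
contradicting the choice of $k$. The value $\gamma=1/c^{h+1}$ is allowed by \eqref{eq:sigma}.
\end{proof}

\subsection{Near neighbor, fair or not}

The running time of a fair data structure may grow with the local density. To make the lower
bound independent of this, we thin out the data set until a single relevant point is left.

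\begin{theorem}
\label{thm:ann}
Assume \SETH. Fix an integer $c\ge3$ and a constant $0\le\gamma<1/\sigma(c,2)$; for example,
$\gamma=1/c^3$. There is no data structure for $c$-\ANN{} in $\ell_\infty^d$ with expected
preprocessing time $n^{1+\gamma}d^{O(1)}$ and expected query time $n^\gamma d^{O(1)}$. This holds even
if correctness and the bound on the query time are required only for queries $q$ with
$n(q,r)=n(q,cr)=1$. In particular, it holds for both variants of fair near neighbor search.
\end{theorem}
\begin{proof}
Suppose that there is such a data structure. Let $h=2$, choose $\delta$ and $k$ as in the proof of
Theorem~\ref{thm:cp}, and apply Theorem~\ref{thm:embed} to a $k$-CNF formula $\Phi$. Note that
$\varphi$ is injective. Let $r=1$. For each $i=1,\dots,\lceil\log_2n\rceil+1$, do the following.
\begin{enumerate}[label=(\Roman*)]
\item Keep each left vertex independently with probability $2^{-i}$, and build the data structure
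on the images of the kept vertices.
\item Query it with $\varphi(y)$, for every right vertex $y$. Undo any changes that a query makes to
the data structure before asking the next one.
\item Accept if some query returns a data point within distance $c$ of it.
\end{enumerate}
The preprocessing, and each query, is aborted if it takes more than ten times its time bound for
$n$ points. By \eqref{eq:delta}, the total time is $n^{1+\gamma}2^{o(N)}=2^{(1-2\delta+o(1))N}$.

If $\Phi$ is not satisfiable, then all the distances are $c+1$, and the algorithm never accepts.

If $\Phi$ is satisfiable, let $W\ne\emptyset$ be the set of left vertices that are not isolated in
$G_\Phi$. Consider the round in which $2|W|\le2^i<4|W|$. The probability that exactly one vertex
$x\in W$ is kept is
\[
|W|\,2^{-i}\,(1-2^{-i})^{|W|-1}\ge\frac14\cdot\frac12 .
\]
Suppose that this happens, and let $y$ be a neighbor of $x$ in $G_\Phi$. A left vertex whose image is
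within distance $c$ of $\varphi(y)$ is connected to $y$ in $G_\Phi$, and so it belongs to $W$. Hence the
query $q=\varphi(y)$ has $N(q,1)=N(q,c)=\{\varphi(x)\}$. By Markov's inequality, with probability at
least $2/3-1/10-1/10$, neither the preprocessing nor this query is aborted, and the query returns
$\varphi(x)$. The algorithm thus accepts with constant probability. Repeating it a constant number of
times contradicts the choice of $k$.
\end{proof}

\begin{remark}
Inserting the points one at a time is a way of preprocessing them. Thus, assuming \SETH, no dynamic
data structure for $c$-\ANN{} in $\ell_\infty^d$ supports both insertions and queries in time
$n^{1/c^3}d^{O(1)}$.
\end{remark}

\subsection{Other distances}
\label{sec:other}

\begin{corollary}
Assume \SETH. For every integer $c\ge3$ and every $\varepsilon>0$ there is a $\gamma>0$, such that for any
$p=p(n)\ge(\log_2n)^\varepsilon$, a $c$-approximate closest pair among $n$ points of $\ell_p^d$ cannot be
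found in time $n^{1+\gamma}d^{O(1)}$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:cp} with $2c$ in place of $c$, with an integer $h\ge2$ larger than $1/\varepsilon$, and
with $\gamma=1/(2c)^{h+1}$. For large $n$ we have $p\ge\log_2d$, and so
$\|v\|_\infty\le\|v\|_p\le2\|v\|_\infty$ for all $v$. The smallest $\ell_p$ distance is at most $2$ in case
(A), and at least $2c+1$ in case (B). Hence a $c$-approximate closest pair has $\ell_\infty$ distance at
most $2c$ exactly in case (A).
\end{proof}

\begin{corollary}
The lower bounds of Theorems~\ref{thm:cp} and~\ref{thm:ann} hold also for sets of $d$ real numbers under the
Hausdorff distance, and for sequences of $d$ real numbers under the discrete Fr\'echet distance.
\end{corollary}
\begin{proof}
Map $a\in\{0,\dots,c+1\}^d$ to the numbers $(2c+3)i+a_i$, for $i=1,\dots,d$. In the images of two points $a$
and $a'$, numbers with the same index differ by at most $c+1$, and numbers with different indices differ by
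more than $c+1$. The Hausdorff distance between the images is therefore $\|a-a'\|_\infty$. The discrete
Fr\'echet distance is at least the Hausdorff distance, and matching equal indices shows that it is at most
$\|a-a'\|_\infty$.
\end{proof}

\begin{remark}
We do not know whether the exponent $1/c^3$ can be improved. A graph on $n$ vertices with girth larger than
$2c$ has $O(n^{1+1/c})$ edges, so a reduction that identifies assignments with the edges of such a graph cannot
go beyond $1/c$. The remaining factor of about $c^2$ comes from the growth of the degrees in \eqref{eq:weights}.
\end{remark}

\begin{thebibliography}{ALMSS98}

\bibitem[ABF23]{abf23}
A.~Abboud, K.~Bringmann, and N.~Fischer.
Stronger 3-SUM lower bounds for approximate distance oracles via additive combinatorics.
In \emph{Proc.\ STOC}, 2023.

\bibitem[ABKZ22]{abkz22}
A.~Abboud, K.~Bringmann, S.~Khoury, and O.~Zamir.
Hardness of approximation in P via short cycle removal: Cycle detection, distance oracles, and beyond.
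In \emph{Proc.\ STOC}, 2022.

\bibitem[ACP08]{acp08}
A.~Andoni, D.~Croitoru, and M.~P\u{a}tra\c{s}cu.
Hardness of nearest neighbor under L-infinity.
In \emph{Proc.\ FOCS}, 2008.

\bibitem[AHKO26]{ahko26}
A.~Andoni, T.~Haris, E.~Kelman, and K.~Onak.
Efficient algorithms for adversarially robust approximate nearest neighbor search.
arXiv:2601.00272, 2026.

\bibitem[ALMSS98]{almss98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{J.\ ACM}, 45(3), 1998.

\bibitem[ALRW17]{alrw17}
A.~Andoni, T.~Laarhoven, I.~Razenshteyn, and E.~Waingarten.
Optimal hashing-based time-space trade-offs for approximate near neighbors.
In \emph{Proc.\ SODA}, 2017.

\bibitem[APS20]{aps20}
M.~Aum\"uller, R.~Pagh, and F.~Silvestri.
Fair near neighbor search: Independent range sampling in high dimensions.
In \emph{Proc.\ PODS}, 2020.

\bibitem[BFL91]{bfl91}
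L.~Babai, L.~Fortnow, and C.~Lund.
Non-deterministic exponential time has two-prover interactive protocols.
\emph{Computational Complexity}, 1, 1991.

\bibitem[DKL19]{dkl19}
R.~David, Karthik~C.~S., and B.~Laekhanukit.
On the complexity of closest pair via polar-pair of point-sets.
\emph{SIAM J.\ Discrete Math.}, 33(1), 2019.

\bibitem[HM19]{hm19}
S.~Har-Peled and S.~Mahabadi.
Near neighbor: Who is the fairest of them all?
In \emph{Proc.\ NeurIPS}, 2019. arXiv:1906.02640.

\bibitem[IM98]{im98}
P.~Indyk and R.~Motwani.
Approximate nearest neighbors: Towards removing the curse of dimensionality.
In \emph{Proc.\ STOC}, 1998.

\bibitem[Ind01]{ind01}
P.~Indyk.
On approximate nearest neighbors under $\ell_\infty$ norm.
\emph{J.\ Comput.\ Syst.\ Sci.}, 63(4):627--638, 2001.

\bibitem[IP01]{ip01}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{J.\ Comput.\ Syst.\ Sci.}, 62(2), 2001.

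\bibitem[JX23]{jx23}
C.~Jin and Y.~Xu.
Removing additive structure in 3SUM-based reductions.
In \emph{Proc.\ STOC}, 2023.

\bibitem[KP12]{kp12}
M.~Kapralov and R.~Panigrahy.
NNS lower bounds via metric expansion for $\ell_\infty$ and EMD.
In \emph{Proc.\ ICALP}, 2012.

\bibitem[LU95]{lu95}
F.~Lazebnik and V.~A. Ustimenko.
Explicit construction of graphs with an arbitrary large girth and of large size.
\emph{Discrete Appl.\ Math.}, 60:275--284, 1995.

\bibitem[Mat96]{mat96}
J.~Matou\v{s}ek.
On the distortion required for embedding finite metric spaces into normed spaces.
\emph{Israel J.\ Math.}, 93, 1996.

\bibitem[PTW10]{ptw10}
R.~Panigrahy, K.~Talwar, and U.~Wieder.
Lower bounds on near neighbor search via metric expansion.
In \emph{Proc.\ FOCS}, 2010.

\bibitem[Rub18]{rub18}
A.~Rubinstein.
Hardness of approximate nearest neighbor search.
In \emph{Proc.\ STOC}, 2018.

\bibitem[RV19]{rv19}
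A.~Rubinstein and V.~Vassilevska Williams.
SETH vs approximation.
\emph{SIGACT News}, 50(4), 2019.

\bibitem[SVY09]{svy09}
C.~Sommer, E.~Verbin, and W.~Yu.
Distance oracles for sparse graphs.
In \emph{Proc.\ FOCS}, 2009.

\bibitem[Wil05]{wil05}
R.~Williams.
A new algorithm for optimal 2-constraint satisfaction and its implications.
\emph{Theoret.\ Comput.\ Sci.}, 348(2--3), 2005.

\end{thebibliography}

\end{document}
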